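# Ambiguous Samples and the Topology of Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dense sample of a surface can also be a dense sample of a set of curves, and then no algorithm can tell its dimension. The $(\varepsilon,\delta)$-sampling condition prevents this by keeping sample points apart. We ask how much separation a given surface needs, and find that the answer depends on its topology. Every closed orientable surface has ambiguous samples for $\delta$ up to $(c_*-o(1))\varepsilon^2$, where $c_*=(6+8\sqrt3)/13=1.527\ldots$. This is the exact threshold for every surface of genus at least two, however it is embedded. It is also exact for a torus with one long finger and for a sphere with three, but not for surfaces of revolution. The proof determines how densely curves of a given small thickness can cover such a surface.

## 1 Introduction.

Most methods that reconstruct a shape from samples need to know its dimension. When the sampling density follows the local feature size, the sample may not contain this information. Dey, Giesen, Goswami and Zhao [5] illustrate this with a pear whose sample points lie on parallel circles. The points describe the circles as well as they describe the pear. To exclude such patterns they use $(\varepsilon,\delta)$-samples, which are $\varepsilon$-dense and $\delta$-separated relative to the feature size, with $\delta\ge\varepsilon/2$.

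Giesen and Wagner [8] and Cheng, Wang and Wu [2] gave faster algorithms under conditions of the same kind, with $\delta$ proportional to $\varepsilon$. Dey, Fan and Wang [4] need no separation, but measure density at one global scale. For random samples, Kim, Rinaldo and Wasserman [11] obtain lower bounds by threading a low dimensional manifold through the data. These results concern classes of shapes. They do not say which shapes are the easiest to misread.

The pear is special, because its parallels cover it with evenly spaced curves. In this paper we ask whether every surface can be mistaken for curves, and whether the same separation is needed to prevent it. An elementary calculation shows that a surface of revolution has ambiguous samples up to $\delta\approx2\varepsilon^2$. We prove that every closed orientable surface has them up to $\delta\approx c_*\varepsilon^2$, where
$$c_*=\frac{2}{\gamma_*}=\frac{6+8\sqrt3}{13}=1.5274\ldots,\qquad \gamma_*=\frac4{\sqrt3}-1=1.3094\ldots$$
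We also prove that no surface of genus at least two has them beyond this value. For these surfaces the leading term of the threshold is therefore independent of curvature, feature size and ambient dimension.

The constant comes from a packing and covering problem. Three disks of radius $r$ whose centers are $4r$ apart leave room between them for a disk of radius $\gamma_*r$. We show that negative Euler characteristic forces a gap of this size in any system of curves of small thickness $r$. We then construct, on any surface, a system with no asymptotically larger gap.

The closest earlier work on this problem is by Gerlach and von der Mosel [7], who classify the thick closed curves that fill a round sphere with no gap. Parlier [12] found a universal gap, of radius $\frac12\ln3$, for simple closed geodesics on hyperbolic surfaces. Studying a domain of bounded curvature through inscribed balls with several contacts is an old idea, used for Lagunov's inradius bound (see [9]) and by Howard and Treibergs [10]. Our count of junctions and fingers resembles Penrose's count for ridge patterns on the hand [13]. The construction starts from a mostly hexagonal tiling, in the spirit of the nearly equilateral triangulations of Colin de Verdière and Marin [3].

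## 2 Sampling and thick curves.

A *shape* $S$ is a compact $C^\infty$ submanifold of $\mathbb R^d$ without boundary. Its components have positive, possibly different, dimensions. The *local feature size* $f_S(x)$ is the distance from $x$ to the medial axis of $S$. It is positive and 1-Lipschitz.

Throughout, $M\subset\mathbb R^d$ is a closed connected orientable surface and $f=f_M$. In all asymptotic statements $M$ is fixed. The *adapted metric* on $M$ has length element $ds/f$. Nearby points $x,y$ have adapted distance $(1+o(1))\|x-y\|/f(x)$. We write $\mu$ for the nearest point map onto $M$, which is smooth near $M$.

### 2.1 Ambiguous samples.

A finite set $P\subset S$ is an *$\varepsilon$-sample* if every $x\in S$ is within $\varepsilon f_S(x)$ of $P$. It is an *$(\varepsilon,\delta)$-sample* if also $\|p-q\|\ge\delta f_S(p)$ for all distinct $p,q\in P$. We allow any $\delta>0$.

DEFINITION 2.1. *An $(\varepsilon,\delta)$-sample of $M$ is ambiguous if it is also an $(\varepsilon,\delta)$-sample of a shape $N$, and some sample point lies on a component of $N$ of dimension other than two. The threshold $\delta_M(\varepsilon)$ is the supremum of the $\delta$ for which $M$ has an ambiguous $(\varepsilon,\delta)$-sample.*

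DEFINITION 2.2. *A finger is a smooth closed disk $D\subset M$ containing a point whose adapted distance from $\partial D$ is more than seven times the adapted length of $\partial D$.*

A sufficiently long capped cylinder, kept clear of the rest of the surface, is a finger.

### 2.2 Thickness.

A shape $S$ has *thickness $\rho$ at $x$* if
$$\operatorname{dist}(y-x,T_xS)\le\frac{\|y-x\|^2}{2\rho}\quad\text{for all }y\in S.\tag{2.1}$$
Equivalently, the open balls of radius $\rho$ tangent to $S$ at $x$ miss $S$. The inequality is automatic when $\|y-x\|\ge2\rho$. We use three standard facts [1, 6].

(a) $S$ has thickness $f_S(x)$ at $x$. Points of $S$ closer to $x$ than $f_S(x)$ lie on the component of $x$.

(b) Where the thickness is $\rho$, geodesics of $S$ have curvature at most $1/\rho$.

(c) Where the thickness is $\rho$, the nearest point map is single valued and continuous at distances less than $\rho$. Hence a chord $xy$ shorter than $2\rho$ projects to a path in $S$ that stays within $\|x-y\|$ of $\{x,y\}$.

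DEFINITION 2.3. *A curve system $\Gamma\subset M$ is a finite union of disjoint smooth simple closed curves. It is $r$-thick if it has thickness $rf(x)$ at each $x\in\Gamma$. It is $s$-dense if each $x\in M$ is within $sf(x)$ of $\Gamma$.*

Small thickness is preserved by maps that are nearly similarities.

LEMMA 2.1. *Let $x,y$ be points of a curve that satisfy (2.1). Let $\Phi$ immerse the curve, with $\|D^2\Phi\|\le K$ along the segment $xy$, $\|D\Phi_x\|\le(1+\eta)\lambda$ and $\|\Phi(y)-\Phi(x)\|\ge(1-\eta)\lambda\|y-x\|$. Then $\Phi(x),\Phi(y)$ satisfy (2.1) on the image curve, with $(1-O(\eta+K\rho/\lambda))\lambda\rho$ in place of $\rho$.*

*Proof.* By Taylor's formula, the distance from $\Phi(y)-\Phi(x)$ to the image tangent is at most $\big((1+\eta)\lambda/\rho+K\big)\|y-x\|^2/2$. Now use the lower bound on $\|\Phi(y)-\Phi(x)\|$. ∎

### 2.3 From samples to curves and back.

Let $V_p$ be the Voronoi cell of a sample point $p$, and put $\bar\varepsilon=\varepsilon/(1-2\varepsilon)$. The next lemma is a variant of the normal lemmas in [1, 5].

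LEMMA 2.2. *Let $P$ be an $\varepsilon$-sample of $S$ with $\varepsilon<1/6$, and let $p\in P$.*

1. *Some other sample point is within $2\bar\varepsilon f_S(p)$ of $p$.*
2. *If $p+v\in V_p$, the tangent and normal parts of $v$ satisfy $\|v^\top\|\le\bar\varepsilon\,(f_S(p)+\|v^\perp\|)$.*
3. *If a shape $N\supset P$ has lower dimension than $S$ at $p$, then $f_N(p)\le\bar\varepsilon f_S(p)$.*

*Proof.* Scale so that $f_S(p)=1$. Follow the geodesic from $p$ in a unit direction $t$ for length $\bar\varepsilon$. By (a) and (b), it ends within $\bar\varepsilon^2/(2-2\bar\varepsilon)<\varepsilon\bar\varepsilon$ of $p+\bar\varepsilon t$. Its endpoint is within $\varepsilon(1+\bar\varepsilon)$ of a sample point $p+w$. Thus $\|w-\bar\varepsilon t\|<\varepsilon+2\varepsilon\bar\varepsilon=\bar\varepsilon$, that is, $\|w\|^2<2\bar\varepsilon\langle w,t\rangle$. This proves 1.

For 2, take $t$ along $v^\top$. Then (2.1) gives
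$$\tfrac12\|w\|^2\ge\langle v,w\rangle\ge\tfrac12\|w\|^2\big(\|v^\top\|/\bar\varepsilon-\|v^\perp\|\big).$$
For 3, choose $v$ of length $f_N(p)$, tangent to $S$ and normal to $N$. By (a), $p+v\in V_p$, so 2 applies. ∎

LEMMA 2.3. *Suppose that $\varepsilon$ is small and $M$ has an ambiguous $(\varepsilon,\delta)$-sample with $\delta\ge\varepsilon^2$. Then $\delta\le2\bar\varepsilon^2$, and $M$ carries an $\varepsilon$-dense curve system that is $(1-o(1))\frac{\delta}{2\varepsilon}$-thick.*

*Proof.* Let $P$ be the sample and $N$ the other shape. Let $L=\max f_N$. By (b), a geodesic of length $L/2$ from a point where the maximum is attained ends at least $L/4$ from its start. So $L\le4\operatorname{diam}N\le4\operatorname{diam}M+8\varepsilon L$, and $L=O(1)$.

We first show that $N$ consists of curves. For each unit normal $\nu$ of $M$ at $p\in P$ we have $p+f(p)\nu\in V_p$. By Lemma 2.2(2) for $N$, the projection of $\nu$ to $T_pN$ has length $O(\varepsilon)$. Hence $T_pN$ makes angle $O(\varepsilon)$ with $T_pM$ and has dimension at most two.

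Suppose its dimension is two. For $x\in M\cap V_p$, the chord $x-p$ has length $O(\varepsilon)$, so it makes angle $O(\varepsilon)$ with both planes. Lemma 2.2(2) then gives $\|x-p\|=O(\varepsilon)f_N(p)$. By (a), every sample point whose cell meets $M\cap V_p$ lies on the same component of $N$ as $p$. Since $M$ is connected, all sample points lie on this component, contrary to ambiguity. Thus $N$ has dimension one at all sample points. Each component of $N$ contains a sample point by (a), so $N$ consists of curves.

Lemma 2.2 now gives
$$\delta f(p)\le2\bar\varepsilon f_N(p)\le2\bar\varepsilon^2f(p).$$
It follows that each $x\in N$ is within $O(\varepsilon^2)$ of $P\subset M$, and that $f_N(x)\ge(1-O(\varepsilon))\frac\delta{2\varepsilon}f(\mu(x))$.

Consider the chords of $N$ from $x$ of length $O(\varepsilon)$. Those of length at least $\varepsilon^{3/2}$ make angle $O(\sqrt\varepsilon)$ with $T_{\mu(x)}M$, because $\mu$ moves their ends by $O(\varepsilon^2)$. By (2.1), the shorter ones make angle $O(\sqrt\varepsilon)$ with a chord of length exactly $\varepsilon^{3/2}$, so the same holds for them. Along all these chords, $D\mu$ is within $O(\varepsilon)$ of the orthogonal projection to $T_{\mu(x)}M$. So $\mu$ changes their lengths by a factor $1+o(1)$, and it embeds $N$ in $M$.

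Lemma 2.1 gives the claimed thickness of $\mu(N)$, since longer chords satisfy (2.1) automatically. The system $\mu(N)$ is $\varepsilon$-dense because it contains $P$. ∎

LEMMA 2.4. *Suppose that, for all small $r$, $M$ carries an $r$-thick, $\gamma r$-dense curve system. Then $\delta_M(\varepsilon)\ge(2/\gamma-o(1))\varepsilon^2$.*

*Proof.* Fix $c<2/\gamma$. Put $\delta=c\varepsilon^2$ and $r=(\varepsilon-\delta)/\gamma$, and let $\Gamma$ be the system. If $z$ has two nearest points on $\Gamma$, one of them $y$, then for every $x\in\Gamma$,
$$\|z-x\|\ge\|z-y\|\ge rf(y)\ge r\,(f(x)-2\|z-x\|).$$
Hence $f_\Gamma\ge rf/(1+2r)$.

Each component of $\Gamma$ has length $\Omega(\varepsilon)$. We can therefore divide it into arcs of adapted length between $(1+\sqrt\varepsilon)\delta$ and $(1+2\sqrt\varepsilon)\delta$. Let $P$ be the set of division points. Every $x\in\Gamma$ is within $(1+o(1))\frac\delta2f(x)$ of $P$. So $P$ is an $\varepsilon$-sample of $\Gamma$, because $c<2/\gamma$, and of $M$, because $\gamma r+\delta=\varepsilon$.

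By (b) and (c), two points of $\Gamma$ at distance $O(\delta)$ are joined by an arc only $1+O(\varepsilon)$ times as long as their chord. Thus $\|p-q\|\ge\delta f(p)$ for distinct $p,q\in P$. Finally, $f_\Gamma(p)\le f(p)$ by Lemma 2.2(3). So $P$ is an $(\varepsilon,\delta)$-sample of both shapes. ∎

## 3 Forced junctions.

Fix $\gamma<\gamma_*$. In this section $r$ is sufficiently small and $\Gamma$ is an $r$-thick, $\gamma r$-dense curve system. Let $\Sigma$ be the compact surface with boundary obtained by cutting $M$ along $\Gamma$. For a component $\Omega$ of $\Sigma$, let $\widetilde\Omega$ be its universal cover, with the intrinsic metric induced from $\mathbb R^d$. We set two observations against each other.

(i) If an empty disk has three contacts with $\Gamma$, two of them are joined along the boundary nearby.

(ii) Negative Euler characteristic forces an empty disk with three contacts that are not so joined.

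Around a point $c\in M$ we use geodesic normal coordinates. Apply Lemma 2.1 to $\exp_c^{-1}\circ\mu$. With a suitable *unit* of length $(1-o(1))rf(c)$, the part of $\Gamma$ within ten units of $c$ becomes a system of plane curves of thickness 1.

LEMMA 3.1. *Let $x_1\ne x_2$ be nearest boundary points to a point $c\in\widetilde\Omega$, subtending an angle of at most $120^\circ$ at $c$. Then they are joined by a path in $\partial\widetilde\Omega$ that stays within three units of $c$.*

*Proof.* Work in normal coordinates, with $c=0$ and $R=\|x_i\|<\gamma_*$. The open disk $B$ of radius $R$ about $0$ misses $\Gamma$, and (2.1) for $x_1,x_2$ gives $R\ge1$. The open unit disk $B_i$ about $y_i=(1+1/R)x_i$ also misses $\Gamma$.

Let $q$ be the point at distance $(R+1)/2$ on the bisector of the angle $x_10x_2$. Then
$$\|q-y_i\|\le\tfrac{\sqrt3}2(R+1)<2.$$
Moving $q$ slightly if necessary, we may assume $q\in B$.

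We claim that every point $w\ne x_i$ of the segment $x_iq$ is at distance less than 1 from $\Gamma$. We have $\|w-y_i\|<2$, and $\Gamma$ misses $B_i$. So it suffices to show that $\Gamma$ meets the segment $wy_i$.

This is clear if $x_i$ lies on that segment. Otherwise the triangle $wx_iy_i$ has an obtuse angle at $x_i$. Since $\Gamma$ is perpendicular to $x_iy_i$ there, one branch of $\Gamma$ at $x_i$ enters the triangle and the other starts outside it. The entering branch belongs to a closed curve, so it must leave again. Apart from $x_i$, the two sides at $x_i$ lie in $B$ and $B_i$. Hence it leaves through $wy_i$, which proves the claim.

By (c), the points of the path $x_1qx_2$ are joined to their nearest points on $\Gamma$ by continuously varying segments of length less than 1. These segments meet $\Gamma$ only at their ends. Lift them to $\widetilde\Omega$ together with $B$. Their ends trace the required path. ∎

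Suppose that finitely many points of $\partial\Omega$ are *marked*. Remove their lifts from $\partial\widetilde\Omega$, and call the closures of the remaining components *sides*.

LEMMA 3.2. *If $\Omega$ has $k$ marks and $k>2\chi(\Omega)$, then some point of $\widetilde\Omega$ has three distinct nearest sides.*

*Proof.* Suppose not. The sides are closed and locally finite, so each point has a neighborhood in which at most two sides occur as nearest sides. Triangulate $\Omega$ finely, with the marks at midpoints of boundary edges. Label each lifted vertex by a nearest side, equivariantly under deck transformations. By compactness of $\Omega$, we may assume that no triangle has three labels.

In each triangle with two labels, join the midpoints of the two edges whose labels differ. These segments form a 1-manifold $\widetilde C$, which covers a compact 1-manifold $C\subset\Omega$. The pair of labels is constant along each component of $\widetilde C$.

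If $\Omega$ is a disk then $k\ge3$. Otherwise the components of $\partial\widetilde\Omega$ are lines. In both cases two distinct sides meet at each lifted mark, and different lifted marks give different pairs. The endpoints of $\widetilde C$ are exactly the lifted marks. If $k>0$, an arc of $C$ thus lifts to an arc with different pairs at its two ends, which is impossible.

So $k=0$ and $\chi(\Omega)<0$. Then $\Omega$ admits a hyperbolic metric with geodesic boundary. Consequently $\widetilde\Omega$ has infinitely many boundary lines, and a nontrivial deck transformation preserves at most one of them. If a component of $C$ were not contractible, a deck transformation $g$ of infinite order would preserve one of its lifts. Then $g^2$ would preserve both of its labels.

Hence each component of $C$ bounds a disk. Removing the lifts of the maximal such disks leaves $\widetilde\Omega$ connected. All boundary lines then have the same label, a contradiction. ∎

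Fingers supply the marks. Call $x\in\partial\Sigma$ a *dead end* with arc $\alpha\subset\partial\Sigma$ if every path in $\Sigma$ from $x$ to $\partial\Sigma$ of adapted length at most $6r$ is homotopic, with fixed endpoints, to a path in $\alpha$.

LEMMA 3.3. *Each finger contains either a component of $\Sigma$ that is a disk, or two dead ends together with their arcs, the arcs being disjoint in $\partial\Sigma$.*

*Proof.* All lengths here are adapted. In the interior of the finger $D$, fix a slightly smaller finger $D'$, independent of $r$. Let $\ell$ be the length of $\partial D'$, and let $o\in D'$ be at distance more than $7\ell$ from $\partial D'$. Shrink $D$ slightly so that $\partial D$ is transverse to $\Gamma$.

If $D$ contains a closed curve of $\Gamma$, an innermost one bounds a disk component of $\Sigma$. Otherwise $\Gamma\cap D$ consists of crosscuts. They divide $D$ into simply connected regions whose adjacency graph is a tree. By (c), points of $\partial D'$ on different crosscuts are more than $r$ apart. So at most $\ell/r$ crosscuts meet $D'$.

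Start at a point of $\Gamma$ within $2r$ of $o$, facing one of the two adjacent regions. If a path of length at most $6r$ in that region reaches another crosscut, follow it, cross over, and repeat. Since the graph is a tree, no crosscut is visited twice. The walk therefore makes at most $\ell/r$ steps from points of $D'$. As $2r+6\ell<7\ell$, it stops before it can leave $D'$.

At the final point, every path in $\Sigma$ of length at most $6r$ stays in the current region and reaches no other crosscut. This point is a dead end, whose arc is the current side of its crosscut. Starting with the other adjacent region gives a second dead end, facing a different region. ∎

The three lemmas combine as follows.

THEOREM 3.1. *Suppose that $M$ has $k\ge0$ disjoint fingers and $k>\chi(M)$. If $\gamma<\gamma_*$ and $r$ is sufficiently small, then no $r$-thick curve system on $M$ is $\gamma r$-dense.*

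*Proof.* Suppose that $\Gamma$ is such a system. For each finger, use Lemma 3.3 either to discard a disk component of $\Sigma$ or to mark two dead ends. Since $\chi(\Sigma)=\chi(M)$, the remaining components satisfy
$$\sum_\Omega\big(2\chi(\Omega)-\#\text{marks on }\Omega\big)=2\chi(M)-2k<0.$$
Lemma 3.2 applies to one of them. It gives a point $c$ with nearest boundary points $x_1,x_2,x_3$ on three distinct sides. The point $c$ is interior, because a boundary point lies on at most two sides.

There is a lifted mark within three units of $c$. Indeed, if two of the $x_i$ coincide, that point is a mark. Otherwise two of them subtend at most $120^\circ$. The path of Lemma 3.1 then joins distinct sides, so it contains a mark.

All three $x_i$ are within $3+\gamma_*<5$ units of this mark. As the mark is a dead end, they lie on the lift of its arc. That lift contains no other mark, so it meets only two sides. This is a contradiction. ∎

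## 4 Optimal stripes.

We now attain the ratio $\gamma_*$ on every surface. We divide $M$ into nearly round tiles that meet at $120^\circ$, and fill each tile with nested closed curves. The junctions occur at the vertices of the tiling. Put $b=0.765$, and note that $b>1/\gamma_*=0.7637\ldots$.

DEFINITION 4.1. *A round tile is a compact plane domain $F$, bounded by a piecewise smooth Jordan curve around the origin, such that all its corners have interior angle $120^\circ$ and, for some $a$,*
$$\langle y,\nu\rangle>a>b\|y\|\tag{4.1}$$
*for every $y\in\partial F$ and every one-sided outward unit normal $\nu$ at $y$.*

Condition (4.1) says that the *roundness* $\min\langle y,\nu\rangle/\max\|y\|$ exceeds $b$. A regular hexagon has roundness $\sqrt3/2$.

### 4.1 Round tiles.

A surface of higher genus cannot be tiled by hexagons alone. The following estimate shows that the hexagons near a heptagon are still round.

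LEMMA 4.1. *Let $H$ be a regular hexagon with center $0$ and circumradius $1$, and let $|z_0|\ge\sqrt3$. The image of $z_0+H$ under $z\mapsto z^{6/7}$ is a round tile about the image of $z_0$.*

*Proof.* Put $\xi=z/z_0$, so that $|\xi|\le s=1/\sqrt3$ for $z\in H$. Up to a similarity, the image is $\varphi(H)$, where
$$\varphi(z)=z\int_0^1(1+t\xi)^{-1/7}dt.$$
First,
$$|\varphi|\le\tfrac7{6s}\big(1-(1-s)^{6/7}\big)<1.055.$$

Let $z$ lie on an edge with outward normal $\nu$. Then $z\bar\nu=\sqrt3/2+iy$ with $|y|\le1/2$. The image normal is $\nu'=\nu\varphi'/|\varphi'|$, and
$$\langle\varphi(z),\nu'\rangle=\int_0^1|1+t\xi|^{-1/7}\operatorname{Re}\big(z\bar\nu e^{i\psi(t)}\big)\,dt,\qquad \psi(t)=\frac17\operatorname{Im}\int_t^1\frac{\xi\,d\tau}{1+\tau\xi}.$$
The map $\xi\mapsto\xi/(1+\tau\xi)$ takes the disk $|\xi|\le s$ to a disk with real center and radius $s/(1-\tau^2s^2)$. Hence
$$|\psi|\le\tfrac17\operatorname{artanh}s<0.095,\qquad\int_0^1|\psi|\,dt\le\frac{-\ln(1-s^2)}{14s}<0.0502.$$
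The first bound gives $\operatorname{Re}(z\bar\nu e^{i\psi})\ge\sqrt3/2-0.542|\psi|>0$. Also $|1+t\xi|^{-1/7}\ge(1+ts)^{-1/7}$, and the latter function is at most 1 with integral $\frac7{6s}((1+s)^{6/7}-1)>0.9657$. Therefore
$$\langle\varphi(z),\nu'\rangle>\tfrac{\sqrt3}2(0.9657)-(0.542)(0.0502)>0.809.$$
The roundness exceeds $0.809/1.055>0.766$. The angles are preserved because the map is conformal. ∎

LEMMA 4.2. *For every $\eta>0$, $M$ has a finite tiling in which each face is the image of a round tile under a smooth chart. The charts take Euclidean lengths to adapted lengths within a factor $1\pm\eta$. The edges of each round tile are straight near its corners.*

*Proof.* Regard $M$ as a Riemann surface. It suffices to find a finite atlas of nearly conformal charts, and tilings with arbitrarily small faces, each of which is round in one of these charts. On a small face such a chart is nearly isometric after rescaling.

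The edges can then be straightened. At a corner there is a local diffeomorphism, with derivative the identity at that corner, that takes both edges to their tangent rays. Cutting it off in a small neighborhood gives a $C^1$-small change of chart, which preserves (4.1).

*Genus zero.* Identify $M$ with the Riemann sphere. Take a honeycomb with vertical edges and circumradius 1, keep $2n^2$ horizontal rows around the real axis, and apply $w=\exp(2\pi iz/(n\sqrt3))$. The hexagons and two polar caps tile the sphere. Slightly round off the corners that belong to only one hexagon, keeping its inscribed disk.

On each hexagon the map tends to a similarity as $n\to\infty$. On the boundary of each cap, $|w|$ is constant up to a factor $1+O(1/n)$, and the normal is within $30^\circ$ of the radial direction. So all faces become small and have roundness at least $\sqrt3/2-o(1)$ in one of the charts $w,1/w$.

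*Genus one.* Write $M=\mathbb C/\Lambda$ and $\zeta=e^{i\pi/3}$. A real linear map close to the identity takes $\Lambda$ into $\mathbb Q(\zeta)$. For arbitrarily large $n$, the Voronoi honeycomb of $\frac1n\mathbb Z[\zeta]$ then descends to $M$.

*Genus at least two.* The sixth power of the canonical bundle has no base points. By Bertini's theorem it has a holomorphic section with only simple zeros. Near a zero, this section is $w\,dw^6$ in a suitable coordinate $w$. Let $Y\to M$ be the sixfold cyclic branched cover on which it equals $\omega^6$ for a holomorphic 1-form $\omega$. Let $Z\subset Y$ be the set of ramification points, and let $\sigma$ be the deck transformation with $\sigma^*\omega=\zeta\omega$.

The $\zeta$-eigenspace of $\sigma^*$ on $H^1(Y,Z;\mathbb C)$ has a basis defined over $\mathbb Q(\zeta)$. By averaging, represent this basis by closed forms $\beta_j$ that vanish near $Z$ and satisfy $\sigma^*\beta_j=\zeta\beta_j$. Since $\mathbb Q(\zeta)$ is dense in $\mathbb C$, there are arbitrarily small $t_j$ such that $\omega'=\omega+\sum t_j\beta_j$ has all its relative periods in $\mathbb Q(\zeta)$. Fix such an $\omega'$. Our atlas consists of the coordinates $w$ near the zeros, and of local primitives of $\omega'$ elsewhere.

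Let $n$ be a large multiple of a common denominator of the periods. Integrating $n\omega'$ from a point of $Z$ gives a branched cover $z:Y\to\mathbb C/\mathbb Z[\zeta]$. It is branched only over $0$ and satisfies $z\circ\sigma=\zeta z$. The pullback of the Voronoi honeycomb is $\sigma$-invariant, so it descends to a tiling of $M$, whose faces shrink as $n\to\infty$.

Away from the zeros, the faces are regular hexagons in our charts. Near a zero, $z$ is a constant multiple of $w^{7/6}$. Lemma 4.1 then covers every face except the heptagon containing the zero. After scaling, a boundary point of this heptagon is $z^{6/7}$ with $z\in\partial H$. By conformality, its normal makes an angle $\theta$ with the radial direction, where $|z|\cos\theta=\sqrt3/2$. Since $|z|\le|z|^{6/7}\le1$, the heptagon has roundness at least $\sqrt3/2$. ∎

### 4.2 Filling a tile.

LEMMA 4.3. *Let $F$ be a round tile with straight edges near its corners, let $a$ be as in (4.1), and let $\eta>0$ be small. For all sufficiently small $r$ with $a/(2r)$ an integer, there is a system $\Gamma_F$ of disjoint smooth closed curves in $F$ such that:*

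1. *$\Gamma_F$ has thickness $r/(1+\eta)$, and is at least that far from $\partial F$;*
2. *every point of $F$ is joined to $\Gamma_F$ by a segment in $F$ of length at most $(\gamma_*+\eta)r$.*

*Proof.* The curves will be level sets of a function that we build in three steps.

*A Lipschitz function.* Let $h$ be the distance to $\partial F$, and put $u_0=\min(h,\,a-b\|x\|)$. By (4.1), $F$ is star-shaped, $u_0=h$ near $\partial F$, and $u_0=a-b\|x\|$ near $0$.

The function $u_0$ is 1-Lipschitz, and its radial derivative is at most $-b$ almost everywhere. To see the second claim, suppose that $h$ is differentiable at $x$ and $h(x)\le a-b\|x\|$. The nearest boundary point $y$ is not a corner, so $x=y-h\nu$ and $\nabla h=-\nu$. Then $\langle x,\nu\rangle>a-h\ge b\|x\|$.

*A model at a corner.* Choose orthonormal coordinates at a corner in which $F$ is locally $\{\sqrt3\,t\ge|s|\}$. There $h=(\sqrt3\,t-|s|)/2$. Round the corner by an arc of a unit circle, mollify, and dilate slightly. This gives a smooth even convex function $m$ such that $m(s)=|s|$ for $|s|\ge1$, the graph $t=m(s)/\sqrt3$ has curvature at most 1, and
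$$m(0)\le2-\sqrt3+\eta.$$
Put $m_\rho(s)=\rho\,m(s/\rho)$ and $m_0(s)=|s|$. By convexity, $0\le\partial_\rho m_\rho\le m(0)<1$. For small $\kappa>0$ and $r\ge0$, define $U_r(s,t)$ as the unique solution $U$ of
$$2U+m_{\max(r,\kappa U)}(s)=\sqrt3\,t.\tag{4.2}$$
For $r>0$, the level sets of $U_r$ are smooth convex curves of curvature at most $1/r$. Differentiating (4.2) gives, almost everywhere,
$$\nabla U_r=\frac{(-m',\sqrt3)}{2+\theta},\qquad|m'|\le1,\quad0\le\theta\le\kappa.$$
So $\nabla U_r$ has norm at most 1 and is within $\kappa$ of a convex combination of the two inward normals. By (4.1), the radial derivative of $U_r$ near the corner is at most $-b+\kappa$.

The function $U_0$ is smooth except at the corner. It equals $h$ where $|s|\ge\kappa h$, and $|U_0-h|\le\kappa h$ everywhere. Moreover $U_r=U_0$ unless $|s|<r$ and $U_0<r/\kappa$. Thus the two differ only within distance $O(r/\kappa)$ of the corner.

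*Patching.* Use a fixed partition of unity to combine $U_0$ near the corners, $h$ near the rest of $\partial F$, $a-b\|x\|$ near $0$, and a mollification of $u_0$ elsewhere. As $\kappa$ and the mollification radius tend to zero, all pieces tend uniformly to $u_0$. The terms containing derivatives of the partition then tend to zero. Since $b>1/\gamma_*$, we can fix both parameters so that the resulting function $u$ satisfies
$$\|\nabla u\|\le1+\eta,\qquad\langle\nabla u,x/\|x\|\rangle\le-1/\gamma_*.\tag{4.3}$$
This function vanishes on $\partial F$ and is smooth except at $0$ and the corners.

For small $r$, let $u_r$ be $u$ with $U_0$ replaced by $U_r$ near the corners. It also satisfies (4.3), and $u_r\le0$ on $\partial F$. Define
$$\Gamma_F=\bigcup_{j=1}^{a/(2r)}\{u_r=(2j-1)r\}.$$
Each of these level sets is a smooth closed curve that meets every ray from $0$ once.

*Thickness.* By (4.3), $\Gamma_F$ is at least $r/(1+\eta)$ from $\partial F$. Two points $x,y\in\Gamma_F$ closer than $2r/(1+\eta)$ are therefore joined by a segment in $F$, and they lie on the same level. We check (2.1) for such pairs.

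Near $0$, the level is a circle of radius at least $r/b$. Near a corner, it is a convex curve of curvature at most $1/r$, which has thickness $r$ by Blaschke's rolling theorem. Outside fixed neighborhoods of these points, $u_r=u$ has bounded second derivatives and gradient bounded below. There $y$ is within $O(\|y-x\|^2)$ of the tangent at $x$, with a constant independent of $r$. This proves 1.

*Density.* If $u_r(x)\ge0$, this value is within $r$ of one of the chosen levels. By (4.3), a radial segment of length at most $\gamma_*r$ reaches that level.

If $u_r(x)<0$, then $x$ is near a corner, and (4.2) gives $u_r(x)\ge-rm(0)/2$. In the $t$ direction, $U_r$ increases at rate $\sqrt3/2$ until it reaches $r$. The distance traveled is at most
$$\frac2{\sqrt3}\Big(1+\frac{m(0)}2\Big)r\le\frac{4-\sqrt3+\eta}{\sqrt3}\,r\le(\gamma_*+\eta)r.$$
This proves 2. ∎

THEOREM 4.1. *Let $\gamma>\gamma_*$. For all sufficiently small $r$, $M$ carries an $r$-thick, $\gamma r$-dense curve system.*

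*Proof.* Fix a tiling from Lemma 4.2. Fill each tile by Lemma 4.3, using an admissible parameter $(1+O(r))r$, and map the curves to $M$. Their union is $(\gamma_*+O(\eta))r$-dense.

Each curve is at adapted distance at least $(1-O(\eta))r$ from the boundary of its face. So two points of the union that are closer than twice this distance lie in one face, and their preimages are $O(r)$ apart. Lemma 2.1 applies to such pairs with $\lambda=f(x)$. Hence the union is $(1-O(\eta))r$-thick. Take $\eta$ small and rescale $r$. ∎

*Remark.* The proofs of Theorems 3.1 and 4.1 use only that $f$ is positive and Lipschitz. Taking $f=1$ gives a statement without samples. On any closed orientable surface of genus at least two, the infimum of the covering radii of curve systems of reach at least $r$ is $(4/\sqrt3-1+o(1))r$.

## 5 Dimension detection.

We now translate the two geometric theorems back to samples.

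THEOREM 5.1. *Let $M\subset\mathbb R^d$ be a closed connected orientable surface, and let $c_*=(6+8\sqrt3)/13$.*

1. *Always, $\delta_M(\varepsilon)\ge(c_*-o(1))\varepsilon^2$.*
2. *If $M$ has genus at least two, or is a torus with a finger, or is a sphere with three disjoint fingers, then*
$$\lim_{\varepsilon\to0}\frac{\delta_M(\varepsilon)}{\varepsilon^2}=c_*.$$

*Proof.* Part 1 follows from Theorem 4.1 and Lemma 2.4.

For part 2, fix $c>c_*$. Suppose that there are ambiguous samples with $\delta\ge c\varepsilon^2$ for arbitrarily small $\varepsilon$. Lemma 2.3 gives $r$-thick systems, with $r\to0$, that are $(2/c+o(1))r$-dense. In each listed case $M$ has more than $\chi(M)$ disjoint fingers. Since $2/c<\gamma_*$, this contradicts Theorem 3.1. ∎

The numbers of fingers cannot be lowered. Let $M\subset\mathbb R^3$ be a surface of revolution, so that $f$ is constant on each parallel. Take parallels at equal adapted spacing $(2+O(r))r$, with half this spacing from the poles if there are any. They form a $(1-o(1))r$-thick, $(1+o(1))r$-dense system. Lemmas 2.3 and 2.4 give $\delta_M(\varepsilon)=(2+o(1))\varepsilon^2$.

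This applies to a torus of revolution, and to a long capsule, which is a sphere with two fingers. Adding one finger to either lowers the constant from $2$ to $c_*$. By part 1, no further change of shape can lower it again.

## 6 Conclusions.

We have determined the leading term of the ambiguity threshold for every closed orientable surface of genus at least two. The threshold describes what a sample determines, and we have given no algorithm. Our estimates are asymptotic, and how small $\varepsilon$ must be depends on the surface.

For the remaining spheres and tori, we know only that $\delta_M(\varepsilon)/\varepsilon^2$ lies asymptotically between $c_*$ and $2$. Our ambiguous samples lie on many closed curves, like those of the pear. We have not determined whether a single closed curve attains $c_*$.
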